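# Polarized Ensemble Kalman Inversion with a Wide Kernel: Mode Separation without Localization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polarized ensemble Kalman inversion (PEKI) seeks several solutions of an inverse problem by weighting ensemble covariances with a Gaussian kernel of radius $\kappa$. Its success is usually explained by locality: the radius is taken below the distance between solutions, so that clusters stop interacting. We show that locality is not needed. For a class of bimodal problems in $\mathbb R^d$, deterministic PEKI started from the prior finds both solution branches for every finite radius that is large compared with the whole ensemble. At a fixed small step size, the number of iterations needed is of exact order $\kappa^2$. Standard ensemble Kalman inversion, the case $\kappa=\infty$, never succeeds. An ensemble of size proportional to $d$ suffices and leaves the unobserved coordinates almost unchanged, and this size is optimal for achieving both goals. At this ensemble size, no radius makes the initial weights local. We also treat separable problems with $2^d$ isolated solutions, and exhibit local geometric convergence to two exact solutions at every finite radius.

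## 1. Introduction

Ensemble Kalman inversion (EKI) [9] fits a model to data without derivatives. All particles share one gain, which is a handicap when the forward map has slopes of opposite sign at two solutions. Kernel-weighted variants [12, 15, 16, 17] give each particle its own gain, computed mainly from nearby particles.

Yang and Wu [17] analyze such a method, PEKI, at finite ensemble size. They show that one update tends to the EKI update as $\kappa\to\infty$, and that clusters decouple when $\kappa$ is small relative to their separation. They recommend $\kappa\lesssim D/3$, where $D$ is the extent of the prior or the expected distance between modes. This suggests that PEKI has a resolution limit, so that it cannot distinguish solutions much closer together than $\kappa$. It also suggests a curse of dimensionality, since a sample from a high-dimensional isotropic prior has no near neighbors.

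We ask whether this resolution limit exists, and find that it does not for the problems studied here. The main contributions are the following.

- **Separation with a wide kernel.** PEKI finds both solution branches even when all weights are arbitrarily close to uniform. We prove upper and lower bounds of the same order on the number of iterations, for the discrete algorithm with a finite ensemble.
- **Linear ensemble size.** It suffices that the ensemble size be proportional to the effective dimension of the prior. We give a matching lower bound, and show that the initial weights are not local in this regime for any radius.
- **Further regimes.** Large ensembles find all $2^d$ solutions of a separable problem with a wide kernel. In one dimension, every finite radius admits stable fixed points at which all particles but one solve the problem exactly.

Section 2 discusses earlier work. Section 3 gives the setting and the results, and Section 4 draws consequences for choosing the radius. Section 5 concludes. The proofs are in Appendices A and B.

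## 2. Related Work

### 2.1. Kernel-weighted ensemble Kalman methods

Particle-dependent covariances were used for sampling by Reich and Weissmann [12] and for rare events by Wagner, Papaioannou and Ullmann [16]. The latter suggest scaling the squared bandwidth with the dimension, without a convergence analysis. Polarization in consensus-based optimization is due to Bungert, Roith and Wacker [3].

Wacker [15] shows that the mean-field locally weighted derivative tends to the true derivative as the bandwidth vanishes, and to the global regression slope as it diverges. He also notes that EKI stalls on symmetric ensembles for a quadratic map. The estimates in [17] concern one step, and their decoupling bounds are informative when separated clusters already exist. To our knowledge, no earlier result shows that a wide kernel separates modes, or proves mode separation from an isotropic prior with a linear number of particles.

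### 2.2. Wide kernels and high dimension

The wide-kernel limit is known to be singular in interpolation, where Gaussian interpolants tend to polynomials [6, 2]. Operator-norm Taylor expansions of kernel matrices appear in El Karoui [7]. The matrix governing our first-order correction is the moment matrix of Li's principal Hessian directions [11]. Al-Ghattas and Sanz-Alonso [1] obtain effective-dimension bounds for a single ensemble Kalman update. Here the error must be controlled over a number of updates that is unbounded as $\kappa$ grows.

Our proof borrows two further ideas. One is the dissipation of ensemble spread, familiar from the analysis of EKI [13]. The other is the removal of a scalar input by conjugating with a flow, due to Doss [5] and Sussmann [14].

## 3. Methodology

### 3.1. A bimodal inverse problem

Write $\theta=(x,z)\in\mathbb R\times\mathbb R^{d-1}$, with $d\ge1$. We make two assumptions.

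**(A1)** The forward map is $\mathcal G(\theta)=g(x)$, where $g\in C^3(\mathbb R)$ and $(1+|x|)g^{(l)}(x)$ is bounded for $0\le l\le3$. The function $g$ increases strictly up to a point $x_*$ and decreases strictly after it. The datum satisfies $0<y<g(x_*)$. We write $a_-<a_+$ for the two solutions of $g=y$.

**(A2)** The $J$ initial particles are independent with law $\mu\otimes\mathcal N(0,\Sigma)$, where $0\preceq\Sigma\preceq I$. The law $\mu$ has no atoms and a finite second moment. Both $\mu_-:=\mu(-\infty,a_-)$ and $\mu_+:=\mu(a_+,\infty)$ are positive.

An example is $g(x)=e^{-x^2}$ with prior $\mathcal N(0,I_d)$. The solution set consists of the two hyperplanes $x=a_\pm$. No symmetry is assumed. PEKI commutes with rotations, so it makes no use of which direction is observed.

For a scalar array $f=(f_j)_{j\le J}$, put $\langle f\rangle=J^{-1}\sum_jf_j$ and $\|f\|=\langle f^2\rangle^{1/2}$. For an array of vectors, put $\|F\|=\sup_{|v|=1}\|v\cdot F\|$. Single bars denote Euclidean and operator norms. The arrays of coordinates at iteration $n$ are $x_n$ and $z_n$.

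### 3.2. The PEKI iteration

We use the deterministic formulation of [17] with the Euclidean metric. Let

$$w_{ij}=\frac{e^{-|\theta^{(i)}-\theta^{(j)}|^2/2\kappa^2}}{\sum_le^{-|\theta^{(i)}-\theta^{(l)}|^2/2\kappa^2}},\qquad D_i=1-\sum_jw_{ij}^2,$$

and let $\operatorname{Cov}^{(i)}$ denote covariance under the probability weights $(w_{ij})_j$. For $R>0$, one step is

$$\theta^{(i)}\mapsto\theta^{(i)}+K_i\big(y-\mathcal G(\theta^{(i)})\big),\qquad K_i=\operatorname{Cov}^{(i)}(\theta,\mathcal G)\big[\operatorname{Cov}^{(i)}(\mathcal G,\mathcal G)+RD_iI\big]^{-1}.$$

The number $1/R$ acts as a step size. The case $\kappa=\infty$ is standard EKI.

### 3.3. Properties of wide-kernel PEKI

We first state the separation theorem. We then examine its ensemble size, and finally turn to many solutions and to exact convergence.

#### 3.3.1. Mode separation

Let $0<\delta<(a_+-a_-)/4$, and let $f_\pm$ be the fraction of particles with $|x-a_\pm|\le\delta$. Call the ensemble **$\delta$-resolved** if

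$$f_-+f_+\ge1-\delta\qquad\text{and}\qquad f_\pm\ge\mu_\pm-\delta.$$

**Theorem 3.1 (Mode separation with a wide kernel).** *Assume (A1) and (A2). There is $\delta_0\in(0,\min\mu_\pm)$, depending only on $(g,y,\mu)$, with the following property. For each $\delta\in(0,\delta_0]$ there is $T_\delta=T_\delta(g,y,\mu)\ge1$, and for each $T\ge1$ there is $C_*=C_*(g,y,\mu,\delta,T)$, such that if*

$$J\ge C_*(1+\operatorname{tr}\Sigma),$$

*then with probability at least $1-\delta$ the statements below hold simultaneously for all*

$$R\ge C_*,\qquad C_*\big(1+\max_j|\theta_0^{(j)}|\big)\le\kappa\le\infty.$$

*(i) No iterate with $n\le\kappa^2R$ is $\delta_0$-resolved.*

*(ii) If $\kappa<\infty$, at most $T_\delta\kappa^2R$ of the iterates with $n\le T\kappa^2R$ fail to be $\delta$-resolved.*

*(iii) $\|z_n-z_0\|\le\delta$ for all $n\le T\kappa^2R$.*

The number $T_\delta$ does not depend on $T$. Taking $T=2T_\delta$ shows that the first resolved iterate occurs between $\kappa^2R$ and $T_\delta\kappa^2R$. For large $T$, nearly all iterates are resolved. For $\kappa=\infty$, part (i) applies to every $n$, so EKI never resolves the two branches.

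**Remark 3.2 (Mechanism).** The proof makes the following picture rigorous. Put $r=y-g$. To first order in $\kappa^{-2}$, every particle follows

$$\dot x=-r(x)\,(c+\kappa^{-2}Bx),$$

where $c$ and $B$ are ensemble moments. In the coordinate $\phi=\int dx/r$, the EKI term $c$ is a common translation, so it cannot change differences of $\phi$. The small second term changes those differences monotonically. The EKI term dies out on average, and the shape of $g$ then forces $B>0$. The weak effect of the kernel therefore accumulates, and the EKI term cannot undo it.

#### 3.3.2. Ensemble size and absence of locality

**Proposition 3.3 (Linear size is necessary).** *Let $\Sigma=I$ and $2\le J\le(d-1)/9$. With probability at least $1-e^{-(d-1)/18}$,*

$$\|x_n-x_0\|\le\|x_0\|\,\|z_n-z_0\|\qquad\text{for all }n,\kappa,R.$$

*Consequently, for small $\delta$ and large $d$, the probability that some iterate is $\delta$-resolved and satisfies $\|z_n-z_0\|\le\delta$ is at most $1/2$.*

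**Proposition 3.4 (No radius is local).** *Let the prior be $\mathcal N(0,I_d)$, and let $d\to\infty$ with $J\ge2$ and $\log J=o(d)$. Take any sequence of radii. In the initial ensemble, draw an index $j^*\ne1$ with probability proportional to $w_{1j}$. Then $(x_0^{(1)},x_0^{(j^*)})$ converges in law to $\mathcal N(0,I_2)$.*

Thus, with subexponentially many particles, the initial weights show no preference for neighbors near the same solution branch.

#### 3.3.3. Many solutions and exact convergence

**Corollary 3.5 ($2^d$ isolated solutions).** *Let $\mu$ have compact support and let $\delta\le\delta_0$. There is $C$ such that, whenever $R\ge C$ and $C\le\kappa<\infty$, some $n\le C\kappa^2R$ has the following property for every $d$.*

*Run PEKI for $\mathcal G(\theta)=(g(\theta_1),\dots,g(\theta_d))$, with data $(y,\dots,y)$ and prior $\mu^{\otimes d}$. Almost surely as $J\to\infty$, the fraction of particles at step $n$ within sup-distance $2\delta$ of $(a_{\sigma_1},\dots,a_{\sigma_d})$ has lower limit at least $\prod_l(\mu_{\sigma_l}-\delta)$, for each $\sigma\in\{-,+\}^d$. For the union of these neighborhoods the lower limit is at least $(1-\delta)^d$.*

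**Proposition 3.6 (Geometric convergence at every finite radius).** *Let $d=1$ and $g'(a_\pm)\ne0$. There is $R_0(g,y)$ such that the following holds for all $R\ge R_0$, all $0<\kappa<\infty$, and all positive integers $J_-\ne J_+$. For some $s\in(a_-,a_+)$, the ensemble with $J_\pm$ particles at $a_\pm$ and one particle at $s$ is a locally exponentially stable fixed point of PEKI.*

## 4. Consequences for the Polarization Radius

In [17], a run without extra regularization has $N$ steps and $R=N\Gamma$, where $\Gamma$ is the noise variance. Then $N/(\kappa^2R)=1/(\kappa^2\Gamma)$, and Theorem 3.1 gives the following.

**Corollary 4.1 (The noise level sets the largest useful radius).** *Take $R=N\Gamma$ and $T=2T_\delta$, and work under the conditions and on the event of Theorem 3.1. If $\kappa^2\Gamma\ge1$, no iterate of the run is $\delta_0$-resolved. If $\kappa^2\Gamma\le1/(2T_\delta)$, some iterate is $\delta$-resolved.*

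The largest useful radius is therefore of order $\Gamma^{-1/2}$, which can exceed the distance between the modes by any factor. A one-step scan is poorly suited to detecting this. By Lemma A.1, the gains differ from a common vector by only $O(1/(\kappa^2R))$.

Smaller radii remain preferable when they are feasible, since the iteration count grows like $\kappa^2$. The benefit of a wide kernel appears in high dimension. For the prior $\mathcal N(0,I_d)$, one can take $J$ and $\kappa^2$ of order $d$ and $R$ of order one. Both branches are then found with $O(d^2)$ forward evaluations.

## 5. Conclusions

PEKI can separate solutions without decoupling clusters. A nearly flat kernel slowly changes quantities that EKI essentially conserves, and this suffices with an ensemble of linear size.

The results have limits. The constants in Theorem 3.1 are not explicit, and part (ii) controls most iterates rather than the last one. Perturbed observations, coupled vector-valued maps, and scalar maps with three or more solutions are not covered.

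## Appendix A. Proof of mode separation

### A.1. Notation and three lemmas

Put $r=y-g$, $q=rr'$, $h=1/R$, $\epsilon=\kappa^{-2}$ and $L_i=-K_i$. Functions act entrywise on arrays, so one step is $\theta\mapsto\theta-r(x)L$. For arrays, $O(\cdot)$ refers to $\|\cdot\|$ unless stated otherwise.

Define the weights seen from the origin by

$$\pi_j=e^{-\epsilon|\theta^{(j)}|^2/2}\big/\langle e^{-\epsilon|\theta|^2/2}\rangle,\qquad Ef=\langle\pi f\rangle.$$

The symbols $\operatorname{Cov}$ and $\operatorname{Var}$ refer to $E$. Set

$$k=(c,b)=\operatorname{Cov}(\theta,r),\qquad Q=E\big[(\theta-E\theta)(\theta-E\theta)^\top(r-Er)\big],\qquad B=Q^{xx},$$

$$\omega=\epsilon\max_j|\theta^{(j)}|^2,\qquad h'=\big[\operatorname{Var}r+R(1-E\pi/J)\big]^{-1}.$$

Here $c$ is the $x$-component of $k$ and $b$ is its $z$-component. When $\omega$, $h$ and $1/J$ are small, we have $\|\pi-1\|_\infty\le\omega$ and $h/2\le h'\le2h$.

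**Lemma A.1 (Expansion of the gain).** *Suppose $\|\theta\|\le M$, and that $\omega$, $h$ and $1/J$ are small enough. Then, with $C=C(M,g,y)$,*

$$L_i=h'\big(k+\epsilon Q\theta^{(i)}+\rho_i\big),\qquad\|\rho\|\le C\epsilon(\omega+|k|),\qquad|L_i-h'k|\le Ch\epsilon|\theta^{(i)}|.$$

*Proof.* Note that $|k|+|Q|\le C$. Let $S_{ij}=\epsilon\,\theta^{(i)}\cdot\theta^{(j)}$, so that $w_{ij}\propto\pi_je^{S_{ij}}$. The matrix $S$ is positive semidefinite, its entries are at most $\omega$ in modulus, and $|S/J|\le\epsilon M^2$. Schur's inequality $|A\circ A'|\le(\max_iA_{ii})|A'|$ for positive semidefinite matrices gives $|S^{\circ m}/J|\le\omega^{m-1}\epsilon M^2$.

For $t=1,2$ define $(H_tf)_i=E[(e^{tS_{i\cdot}}-1)f]$. Summing the exponential series gives

$$\|H_tf-t\epsilon\,\theta\cdot E(\theta f)\|\le C\epsilon\omega\|f\|.\tag{A.1}$$

Call an array $p$ *small* if $\|p\|\le C\epsilon$, $\|p\|_\infty\le C\omega$ and $|p_i|\le C\epsilon|\theta^{(i)}|$. By (A.1) and $|e^{tS_{ij}}-1|\le C|S_{ij}|$, the array $H_tf$ is small whenever $\|f\|\le C$. A product of two small arrays is small and has norm $O(\epsilon\omega)$.

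For a unit vector $v$, let $f=v\cdot(\theta-E\theta)$ and $\tilde r=r-Er$. Then

$$\operatorname{Cov}^{(i)}(f,r)=\left[\frac{v\cdot k+H_1(f\tilde r)}{1+H_11}-\frac{H_1f\;H_1\tilde r}{(1+H_11)^2}\right]_i.$$

In the same way, $\operatorname{Cov}^{(i)}(r,r)-\operatorname{Var}r$ is small. Also $1-D_i=J^{-1}[(E\pi+H_2\pi)/(1+H_11)^2]_i$. Hence the denominator of the gain equals $(1+p_i)/h'$ for a small array $p$.

It follows that $v\cdot L/h'-v\cdot k-H_1(f\tilde r)$ is $v\cdot k$ times a small array, plus products of small arrays. Finally, (A.1) gives

$$H_1(f\tilde r)=\epsilon\,v\cdot Q\theta+\epsilon(\theta\cdot E\theta)(v\cdot k)+O(\epsilon\omega).$$

All bounds are uniform in $v$. ∎

For $0<\gamma\le1$, call a probability law on $\mathbb R$ **$\gamma$-spread** if it gives mass at least $\gamma$ to each of three subsets of $[-1/\gamma,1/\gamma]$ at mutual distance at least $\gamma$.

**Lemma A.2 (Positivity).** *If the law of $x$ under $E$ is $\gamma$-spread, then for some $\sigma=\sigma(\gamma,g,y)>0$,*

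$$\operatorname{Var}r\ge\sigma,\qquad B\ge\sigma-(\sigma^{-1}+2|Ex|)\,|c|.$$

*Proof.* We have $r(x_*)\le Er\le y-\gamma\min_{|x|\le1/\gamma}g$. So the equation $r=Er$ has solutions $s_-\le x_*\le s_+$, bounded in terms of $\gamma$. The function

$$W(x)=(x-s_-)(x-s_+)(r(x)-Er)$$

is nonnegative. One of the three sets is at distance at least $\gamma/2$ from both $s_\pm$. On that set, strict monotonicity and compactness bound $|r-Er|$ and $W$ from below. This bounds $\operatorname{Var}r$ and $EW$ from below. The identity $B=EW+(s_-+s_+-2Ex)c$ finishes the proof. ∎

For $\psi:\mathbb R\to\mathbb R$, write $[\psi]=|\psi(0)|+\operatorname{Lip}\psi$.

**Lemma A.3 (The initial ensemble).** *Given $\eta,\delta\in(0,1)$, there is $C=C(\mu,\eta,\delta)$ such that for $J\ge C(1+\operatorname{tr}\Sigma)$ the following hold with probability at least $1-\delta$.*

*(a) $\|x_0\|^2\le1+\int x^2d\mu$, and the empirical mass of every interval is within $\eta$ of its $\mu$-mass.*

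*(b) $\|z_0\|\le4$, and $|\langle z_0z_0^\top f\rangle|\le36\|f\|+\eta\|f\|_\infty$ for all $f\in\mathbb R^J$.*

*(c) For all Lipschitz $\psi$, $\ |\langle z_0\psi(x_0)\rangle|\le\eta[\psi]$ and $|\langle(z_0z_0^\top-\Sigma)\psi(x_0)\rangle|\le\eta([\psi]+\sup|\psi|)$.*

*Proof.* Part (a) follows from the law of large numbers and the Glivenko–Cantelli theorem. For the rest we use two facts about a matrix $Z$ with $s$ independent $\mathcal N(0,\Sigma)$ rows, where $\Sigma\preceq I$:

$$\mathbb P\big(|Z|>\sqrt s+\sqrt{\operatorname{tr}\Sigma}+t\big)\le e^{-t^2/2},\qquad\mathbb E|Z^\top Z-s\Sigma|\le C\big(\sqrt{s\operatorname{tr}\Sigma}+\operatorname{tr}\Sigma\big).$$

The first follows from [8, Propositions 10.1 and 10.3], and the second from [10].

(b) Fix a small $\gamma>0$, put $s_0=\lceil\gamma J\rceil$, and take $J$ so large that $s_0\ge\operatorname{tr}\Sigma$. Apply the first fact, with $t^2=4s\log(eJ/s)$, to every index set $A$ of size $s\ge s_0$. Outside an event of probability $2e^{-s_0}$,

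$$\sum_{j\in A}(v\cdot z_0^{(j)})^2\le16s\log(eJ/s)\qquad\text{for all such }A\text{ and all }|v|=1.$$

Taking $s=J$ gives $\|z_0\|\le4$. For small $\gamma$, the $s_0$ largest entries of $(v\cdot z_0)^2$ contribute at most $\eta$ to its average. For $s\ge s_0$, the $s$th largest entry is at most $16\log(eJ/s)$. The remaining entries thus form an array of norm at most $16(\int_0^1\log^2(e/t)\,dt)^{1/2}<36$. Now apply Cauchy–Schwarz.

(c) Take $\eta'\ll\eta$ and a finite-valued function $p$ with $\int|x-p(x)|^2d\mu\le\eta'^2$. With high probability, $\|x_0-p(x_0)\|\le2\eta'$. By (b) with $\eta'$, replacing $\psi(x_0)$ by $\psi(p(x_0))$ costs $O(\eta')$ times the stated norms of $\psi$.

What remains is a combination of finitely many terms $\langle z_0\mathbf 1_A\rangle$ or $\langle(z_0z_0^\top-\Sigma)\mathbf 1_A\rangle$. The coefficients are at most $(1+\max|p|)[\psi]$, and the sets $A$ depend only on $x_0$. Terms of the first kind have second moment at most $\operatorname{tr}\Sigma/J$. Terms of the second kind are controlled by the second fact. Markov's inequality finishes the proof. ∎

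### A.2. Reduction to increasing maps of the line

Fix $T\ge1$. From now on, $C_0$ denotes constants depending only on $(g,y,\mu)$, and $C$ denotes constants that may also depend on $T$. We work on the event of Lemma A.3 and assume

$$h\le\eta,\qquad1/J\le\eta,\qquad\sqrt\epsilon\,\big(1+\max_j|\theta_0^{(j)}|\big)\le\eta.\tag{A.2}$$

The number $\eta$ will be chosen last, and it determines $C_*$. A subscript $n$ denotes the iteration, and $h_n$ is the corresponding value of $h'$.

Let $\Phi_u$ and $\Psi_s$ be the flows of the globally Lipschitz fields $-r(x)$ and $-xr(x)$. Using the coefficients of the actual run, define

$$\alpha_n=h_nc_n,\qquad\beta_n=h_n\epsilon\max(B_n,0),\qquad u_n=\sum_{m<n}\alpha_m,\qquad\tau_n=\sum_{m<n}\beta_m,$$

$$X_0=\mathrm{id},\qquad X_{n+1}=\Phi_{\alpha_n}\circ\Psi_{\beta_n}\circ X_n.$$

Each $X_n$ is an increasing bijection of $\mathbb R$ that fixes $a_\pm$. We record three properties.

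First, let $\phi$ be a primitive of $1/r$ on each component of $\mathbb R\setminus\{a_\pm\}$. For $t\ne a_\pm$,

$$\phi(X_{n+1}(t))=\phi(X_n(t))-\alpha_n-\int_0^{\beta_n}\Psi_s(X_n(t))\,ds.\tag{A.3}$$

Second, put $\Xi_n=\Phi_{-u_n}\circ X_n$. Since $\Phi_u'\,r=r\circ\Phi_u$, the map $\Xi_{n+1}$ is $\Xi_n$ followed by the time-$\beta_n$ flow of

$$F_n(\xi)=-r(\xi)\,\Phi_{u_n}(\xi).$$

The Lipschitz constant of $F_n$ is bounded in terms of $|u_n|$. Hence $X_n$ and $\Xi_n$ are bi-Lipschitz, with constants bounded in terms of $\tau_n$ and $\max_{m\le n}|u_m|$.

Third, $\mu$ has no atoms. So, for small $\eta$, the empirical law of $X(x_0)$ is $\gamma$-spread for every bi-Lipschitz $X$ fixing $a_\pm$, with $\gamma$ controlled by the Lipschitz constants. By Chebyshev's inequality, a $\gamma$-spread law remains $\gamma/2$-spread after a sufficiently small perturbation in $\|\cdot\|$ and a reweighting close to $1$.

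**Proposition A.4 (Tracking).** *If $\eta$ is small enough, then for all $n$ with $nh\epsilon\le T$,*

$$\|x_n-X_n(x_0)\|+\|z_n-z_0\|+\sqrt{\omega_n}\le C\eta,\qquad\sum_{m\le n}hc_m^2\le C,$$

$$\operatorname{Var}_nx_n\le C_0,\qquad\beta_n\le C_0h\epsilon,\qquad|u_n|\le C_0(1+\tau_n).$$

*Proof.* Set $V_*=y^{-2}\sup|xg(x)|^2$ and $V=V_*+\int x^2d\mu+3$. Define

$$e_n=\eta+\max_{m\le n}\Big(\|x_m-X_m(x_0)\|+\|z_m-z_0\|+\sqrt{\omega_m}\Big)+\Big(\sum_{m<n}h|b_m|^2\Big)^{1/2},$$

$$\lambda_n=h(|k_n|^2+\epsilon),\qquad\mathcal E_n^2=\eta^2+\sum_{m<n}\lambda_me_m^2.$$

Suppose that $\bar nh\epsilon\le T$, and that $e_n\le\sqrt\eta$ and $\operatorname{Var}_nx_n\le V$ for all $n\le\bar n$. This holds for $\bar n=0$. We prove $e_{\bar n+1}\le C\eta$ and $\operatorname{Var}_{\bar n+1}x_{\bar n+1}\le V$, with $C$ independent of $\bar n$ and $\eta$. For small $\eta$ this closes the induction, and the other claims are obtained along the way. Below, one-step estimates hold for $n\le\bar n$, and bounds by $\mathcal E_n$ hold for $n\le\bar n+1$.

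*Step 1: a priori bounds.* The variance bound gives $\beta_n\le C_0h\epsilon$, so $\tau_n\le C$. Choose $t_-<a_-$ and $t_+>a_+$ with $\mu(-\infty,t_-)=\mu_-/2$ and $\mu(t_+,\infty)=\mu_+/2$.

The array $X_n(x_0)$ has variance at most $C_0$. Fixed fractions of its entries lie below $X_n(t_-)<a_-$ and above $X_n(t_+)>a_+$. Hence $|X_n(t_\pm)|\le C_0$. Summing (A.3) gives

$$|u_n+\phi(X_n(t_\pm))-\phi(t_\pm)|\le C_0\tau_n.$$

Since $\phi$ increases on both outer intervals, $\phi(X_n(t_-))\ge-C_0$ and $\phi(X_n(t_+))\le C_0$. Therefore $|u_n|\le C_0(1+\tau_n)$.

It follows that $X_n$ and $\Xi_n$ are bi-Lipschitz with constant $C$. So $\|\theta_n\|\le C$, Lemma A.1 applies, and $\lambda_n+|\alpha_n|\le Ch$. Fix $U=U(T)$ bounding $|u_n|$ for $n\le\bar n+1$, and put $\xi_n=\Phi_{-u_n}(x_n)$. Then $\|\xi_n-\Xi_n(x_0)\|\le Ce_n$. Lemma A.2 and the third property above give

$$B_n\ge-C|c_n|,\qquad\operatorname{Var}_nr(\Phi_u\xi_n)\ge1/C\quad(|u|\le U).\tag{A.4}$$

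*Step 2: approximate independence.* Apply Lemma A.3(c) to $\psi\circ\Xi_n$. Replacing $\Xi_n(x_0)$ by $\xi_n$, $z_0$ by $z_n$, or uniform weights by $\pi_n$ costs $O(e_n[\psi])$. Thus $|E_nz_n|\le Ce_n$ and

$$|\operatorname{Cov}_n(z_m,\psi(\xi_n))|\le Ce_n[\psi]\qquad(m=0,n).\tag{A.5}$$

In particular $|b_n|+|Q_n^{zx}|\le Ce_n$.

Next, $Q_n^{zz}=\langle z_0z_0^\top(r(x_n)-E_nr_n)\rangle+O(e_n)$. At a further cost $O(e_n)$, Lemma A.3(b) replaces $x_n$ by $X_n(x_0)$, and Lemma A.3(c) then replaces $z_0z_0^\top$ by $\Sigma$. The remaining scalar average is $O(e_n)$. Hence $|Q_n^{zz}|\le Ce_n$.

By (A.2), each of $h\lambda_n$, $h\epsilon|k_n|$ and $h\epsilon e_n$ is $O(\lambda_ne_n)$. Lemma A.1 and (A.4) now give

$$L_n^x=\alpha_n+\beta_nx_n+O(\lambda_ne_n),\qquad L_n^z=h_nb_n+O(\lambda_ne_n).\tag{A.6}$$

We also have

$$\|(L_n^x)^2\|+\|\pi_{n+1}-\pi_n\|_\infty\le C\lambda_ne_n.\tag{A.7}$$

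For the first term, use $\|(L^x)^2\|\le2\alpha^2+2\|L^x-\alpha\|_\infty\|L^x-\alpha\|$. For the second, bound the change in $\epsilon|\theta^{(i)}|^2$ using $|L_i|\le C\sqrt{h\lambda_n}$ and $\epsilon|\theta^{(i)}|\le\sqrt\epsilon\,e_n$.

*Step 3: dissipation.* By (A.6) and (A.7),

$$\operatorname{Var}_{n+1}x_{n+1}=\operatorname{Var}_nx_n-2h_nc_n^2-2\beta_n\operatorname{Cov}_n(x_n,x_nr_n)+O(\lambda_ne_n).$$

The part of the error containing $hc_n^2$ is absorbed by half of $2h_nc_n^2$. The rest sums to $O(\sqrt\eta)$.

Since $xr=yx-xg$, the covariance above is nonnegative whenever $\operatorname{Var}_nx_n\ge V_*$. A single step changes the variance by $O(h)$. Summing from the last time the variance was below $V_*$, or from time $0$, gives $\operatorname{Var}_{\bar n+1}x_{\bar n+1}\le V$. Summing over all steps gives $\sum_{n\le\bar n}hc_n^2\le C$. Consequently, using Cauchy–Schwarz,

$$\sum_{m\le\bar n}\lambda_m\le C,\qquad\sum_{m<n}\lambda_me_m\le C\mathcal E_n.\tag{A.8}$$

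*Step 4: the observed coordinate.* Entrywise, $x_{n+1}=\Phi_{L_n^x}(x_n)+O((L_n^x)^2)$. Apply $\Phi_{-u_{n+1}}$ and use (A.6) and (A.7):

$$\xi_{n+1}=\Phi_{L_n^x-\alpha_n}(\xi_n)+O(\lambda_ne_n)=\xi_n+\beta_nF_n(\xi_n)+O(\lambda_ne_n).\tag{A.9}$$

The array $\Xi_n(x_0)$ obeys the same recursion with error $O(\beta_n^2)$. Gronwall's inequality and (A.8) give $\|x_n-X_n(x_0)\|\le C\mathcal E_n$.

*Step 5: the cross-covariance.* Taylor's formula gives

$$r_{n+1}=r_n-\alpha_nq(x_n)-\beta_nx_nq(x_n)+O(\lambda_ne_n).$$

Put $v_n=\operatorname{Var}_nr_n\ge1/C$. The increments of $z_n$ and $r_n$ are $O(\sqrt{h\lambda_n})$, and $xq(x)$ is Lipschitz. So (A.5)–(A.7) imply

$$b_{n+1}=(1-h_nv_n)b_n-\alpha_n\operatorname{Cov}_n(z_n,q(x_n))+O(\lambda_ne_n).\tag{A.10}$$

The last two terms are $O(e_n\sqrt{h\lambda_n})$. Young's inequality gives $|b_{n+1}|^2\le(1-h/C)|b_n|^2+C\lambda_ne_n^2$. Hence

$$|b_n|^2+\sum_{m<n}h|b_m|^2\le C\mathcal E_n^2.\tag{A.11}$$

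*Step 6: the kernel stays wide.* By the last bound of Lemma A.1 and the entrywise expansion in Step 4, the pair $(\xi_n^{(i)},z_n^{(i)})$ moves in one step by at most $C(h|b_n|+\alpha_n^2+h\epsilon|\theta_n^{(i)}|)$. Also $|x_n^{(i)}-\xi_n^{(i)}|\le C$. Multiply by $\sqrt\epsilon$ and sum. By Cauchy–Schwarz and (A.11),

$$\sqrt{\omega_n}\le C\eta+C\sqrt\epsilon\sum_{m<n}h|b_m|+C\sum_{m<n}h\epsilon e_m\le C\mathcal E_n.$$

*Step 7: the unobserved coordinates.* We have no uniform bound on $\sum|\alpha_n|$, so we cannot simply sum the increments of $z_n$. We remove the terms linear in $\alpha_n$ by a second conjugation.

For $|u|\le U$, define a linear operator on arrays by

$$A_n(u)f=\frac{\operatorname{Cov}_n(f,q(\Phi_u\xi_n))}{\operatorname{Var}_nr(\Phi_u\xi_n)}\;r(\Phi_u\xi_n).$$

By (A.4), (A.7) and (A.9), the operators $A_n$ and $\partial_uA_n$ are bounded for $n\le\bar n+1$, and $A_{n+1}-A_n=O(\lambda_n)$. On $z_0$ we have better bounds:

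$$\|A_n(u)z_0\|\le Ce_n,\qquad\|(A_{n+1}-A_n)(u)z_0\|\le C\lambda_ne_n.\tag{A.12}$$

The first is (A.5). For the second, the change in the factor $r/\operatorname{Var}r$ is $O(\lambda_n)$, and it multiplies a covariance of size $O(e_n)$. By (A.7) and (A.9), the change in the covariance itself is $\operatorname{Cov}_n(z_0,\psi(\xi_n))+O(\lambda_ne_n)$, where

$$\psi(\xi)=(q\circ\Phi_u)(\xi+\beta_nF_n(\xi))-(q\circ\Phi_u)(\xi).$$

Assumption (A1) gives $|(q\circ\Phi_u)''(\xi)|\le C/(1+|\xi|)$, and $[F_n]\le C$. Hence $[\psi]\le C\beta_n$, and (A.5) completes the proof of (A.12).

Put $\hat z_n=z_n-b_nr_n/v_n$ and $\ell_n=\lambda_ne_n+|b_n|\sqrt{h\lambda_n}$. By (A.8) and (A.11), $\sum_{m<n}\ell_m\le C\mathcal E_n$. In the increment of $\hat z_n$, the terms $h_nb_nr_n$ coming from (A.6) and (A.10) cancel. The increment of $r_n/v_n$ is $O(\sqrt{h\lambda_n})$. Therefore

$$\hat z_{n+1}=\hat z_n+\alpha_nA_n(u_n)\hat z_n+O(\ell_n).$$

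Let $P_n(u)$ solve $\partial_uP_n=-P_nA_n$ with $P_n(0)=I$. These operators and their inverses are bounded for $|u|\le U$, and $P_{n+1}-P_n=O(\lambda_n)$. By (A.12),

$$(P_{n+1}-P_n)(u)z_0=-\int_0^u\big[(P_{n+1}-P_n)A_nz_0+P_{n+1}(A_{n+1}-A_n)z_0\big]=O(\lambda_ne_n).$$

The same bound holds with $\hat z_{n+1}=z_0+O(e_n)$ in place of $z_0$. Also

$$P_n(u_{n+1})\big(I+\alpha_nA_n(u_n)\big)=P_n(u_n)+O(\alpha_n^2).$$

Combining these facts gives $P_{n+1}(u_{n+1})\hat z_{n+1}=P_n(u_n)\hat z_n+O(\ell_n)$. Summing, $P_n(u_n)\hat z_n=z_0+O(\mathcal E_n)$.

Lemma A.3(c) with Steps 4 and 6 gives $A_n(u)z_0=O(\mathcal E_n)$. Hence $P_n(u_n)z_0=z_0+O(\mathcal E_n)$ as well. Subtracting, inverting $P_n(u_n)$ and using (A.11) yields $\|z_n-z_0\|\le C\mathcal E_n$.

*Step 8: conclusion.* Steps 4–7 show that $e_n^2\le C\eta^2+C\sum_{m<n}\lambda_me_m^2$ for $n\le\bar n+1$. Gronwall's inequality and (A.8) give $e_{\bar n+1}\le C\eta$. ∎

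### A.3. Proof of Theorem 3.1

Part (iii) follows from Proposition A.4 when $\eta$ is small.

**Part (i).** If $nh\epsilon\le1$, then $\tau_n$ and $\max_{m\le n}|u_m|$ are at most $C_0$. So $X_n^{-1}$ has a Lipschitz constant $M_0$ depending only on $(g,y,\mu)$. Choose $\delta_0<\min\{1/4,\mu_\pm,(a_+-a_-)/4\}$ such that the $2M_0\delta_0$-neighborhood of $\{a_\pm\}$ has $\mu$-mass below $1/2$.

A particle with $|x_n-a_\pm|\le\delta_0$ either started in this neighborhood or satisfies $|x_n-X_n(x_0)|>\delta_0$. Hence $f_-+f_+\le1/2+O(\eta)<1-\delta_0$.

**Part (ii).** For $t<t'$ outside $\{a_\pm\}$, put $\Lambda_n(t,t')=\phi(X_n(t))-\phi(X_n(t'))$. The map $\Psi_s^{-1}$ is $2$-Lipschitz for small $s$. So (A.3) gives

$$\Lambda_{n+1}(t,t')-\Lambda_n(t,t')\ge\tfrac12\beta_n\big(X_n(t')-X_n(t)\big)\ge0.\tag{A.13}$$

Let $\gamma<\min(\delta/2,\mu_\pm)$ be a small number, to be fixed in terms of $\delta$ and $(g,y,\mu)$. Choose markers $t_1<\dots<t_p$, different from $a_\pm$, that cut $\mathbb R$ into cells with $\mu$-masses in $(0,\gamma]$. Then $t_1<a_-$ and $t_p>a_+$. The constants $C_\gamma$ below do not depend on $T$. We discard three kinds of steps $n\le T/(h\epsilon)$.

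*(1) Steps with $|c_n|>\sqrt\eta$.* Since $\epsilon\le\eta^2$, their number is at most $C/(h\eta)\le C\eta/(h\epsilon)\le1/(h\epsilon)$.

At every other step, if $X_n(x_0)$ is $1/C_\gamma$-spread, then Lemma A.2 gives, for small $\eta$,

$$\beta_n\ge h\epsilon/C_\gamma.\tag{A.14}$$

*(2) Remaining steps with $X_n(t_1)<a_--\gamma$ and $X_n(t_p)>a_++\gamma$.* At such a step, $\Lambda_n(t_1,t_p)\le\phi(a_--\gamma)-\phi(a_++\gamma)$. On the other hand, (A.13) gives

$$\Lambda_n(t_1,t_p)\ge\Lambda_0(t_1,t_p)+\tfrac12(a_+-a_-)\tau_n.$$

Hence $\tau_n\le C_\gamma$, and so $\max_{m\le n}|u_m|\le C_\gamma$. Then $X_n$ is bi-Lipschitz with constant $C_\gamma$, and (A.14) holds. Each such step increases $\tau$ by at least $h\epsilon/C_\gamma$, so there are at most $C_\gamma/(h\epsilon)$ of them.

*(3) Remaining steps at which $X_n$ maps six consecutive markers into $I=[a_-+\gamma,a_+-\gamma]$.* For adjacent markers $t<t'$ among the six,

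$$0<\Lambda_0(t,t')\le\Lambda_n(t,t')\le C_\gamma.$$

Since $\phi$ is Lipschitz on $I$, this gives $X_n(t')-X_n(t)\ge1/C_\gamma$. The first, third and fifth cells between these markers show that $X_n(x_0)$ is $1/C_\gamma$-spread.

By (A.13) and (A.14), $\Lambda_n(t,t')$ then increases by at least $h\epsilon/C_\gamma$. This quantity never decreases, so each adjacent pair takes part in at most $C_\gamma/(h\epsilon)$ such steps. There are fewer than $p$ pairs.

In total we have discarded at most $T_\delta/(h\epsilon)=T_\delta\kappa^2R$ steps, with $T_\delta$ independent of $T$. It remains to show that every other step is $\delta$-resolved.

Let $\nu$ be the empirical law of $X_n(x_0)$ at such a step. As (3) fails, $\nu(I)\le7\gamma$. As (2) fails, we may assume $X_n(t_p)\le a_++\gamma$, the other case being symmetric. Thus $\nu(a_++\gamma,\infty)\le2\gamma$.

Put $r_-=r\mathbf 1_{x<a_-}$. The two mass bounds give $\int(r-r_-)^2d\nu\le C_0\gamma$. Moreover $\operatorname{Var}_\nu x\le C_0$, and $\operatorname{Cov}_\nu(x,r)=c_n+O(\eta)$. So, for small $\eta$,

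$$|\operatorname{Cov}_\nu(x,r_-)|\le C_0\sqrt\gamma.$$

The function $r_-$ is nonincreasing, and $\nu(a_+,\infty)\ge\mu_+/2$ because $X_n$ preserves this half-line. Therefore

$$\begin{aligned}-\operatorname{Cov}_\nu(x,r_-)&=\iint_{x<x'}(x'-x)\big(r_-(x)-r_-(x')\big)\,d\nu(x)\,d\nu(x')\\&\ge(a_+-a_-)\,\frac{\mu_+}2\;r(a_--\delta/2)\;\nu(-\infty,a_--\delta/2).\end{aligned}$$

Now fix $\gamma$ so small that these bounds leave total $\nu$-mass at most $\delta/2$ at distance more than $\delta/2$ from $\{a_\pm\}$. The two outer half-lines have $\nu$-masses at least $\mu_\pm-\eta$. So the $\delta/2$-neighborhood of $a_\pm$ has mass at least $\mu_\pm-\eta-\delta/2$.

Finally, $|x_n-X_n(x_0)|\le\delta/2$ for all but a fraction $C\eta^2/\delta^2$ of the particles. For small $\eta$ the ensemble is $\delta$-resolved. ∎

## Appendix B. Proofs of the remaining results

*Proof of Proposition 3.3.* The smallest singular value of the $J\times(d-1)$ Gaussian matrix $z_0$ is at least $\sqrt{d-1}-\sqrt J-t$ with probability at least $1-e^{-t^2/2}$ [4, Theorem II.13]. For $t=\sqrt{d-1}/3$ this bound is at least $\sqrt J$. So $x_0=v\cdot z_0$ for some $v$ with $|v|\le\|x_0\|$.

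Every gain lies in the linear span of the particles. Hence $x_n=v\cdot z_n$ for all $n$, which proves the inequality.

For the last claim, use Markov's inequality and the absence of atoms. There is $\rho>0$, independent of $J$, such that with probability at least $3/4$ we have $\|x_0\|\le1/\rho$ and half of the particles start at distance at least $2\rho$ from $\{a_\pm\}$. For $\delta\le\min(\rho,1/4)$, a $\delta$-resolved iterate then has $\|x_n-x_0\|\ge\rho/2$. Therefore $\|z_n-z_0\|\ge\rho^2/2$, which exceeds $\delta$ when $\delta$ is small. ∎

*Proof of Proposition 3.4.* Put $e=\theta_0^{(1)}/|\theta_0^{(1)}|$. For $j\ne1$, write $\theta_0^{(j)}=s_je+\rho_jU_j$, where $\rho_j\ge0$ and $U_j$ is a unit vector orthogonal to $e$. Given $\theta_0^{(1)}$, the $U_j$ are uniform and independent of all the $(s_l,\rho_l)$. The weights $w_{1j}$ do not involve the $U_j$. So $U_{j^*}$ is also conditionally uniform.

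Gaussian tail bounds and $\log J=o(d)$ give $\max_j|s_j|=o_{\mathbb P}(\sqrt d)$ and $\max_j|\rho_j/\sqrt d-1|=o_{\mathbb P}(1)$. The first coordinate of $e$ is $e_1=O_{\mathbb P}(d^{-1/2})$. Thus

$$x_0^{(j^*)}=s_{j^*}e_1+\rho_{j^*}\sqrt{1-e_1^2}\;W=\sqrt d\,W+o_{\mathbb P}(1),$$

where $W$ is a coordinate of a uniform point on $S^{d-2}$, independent of $\theta_0^{(1)}$. Since $\sqrt d\,W$ converges in law to $\mathcal N(0,1)$, the claim follows. ∎

*Proof of Corollary 3.5.* Fix $\kappa$ and $R$. Suppose the empirical measures have supports in a fixed compact set and converge weakly as $J\to\infty$. Then the local covariances converge uniformly on that set, and $D_i\to1$ uniformly. So the next empirical measures again have uniformly bounded supports and converge. By induction, the empirical measure at step $n$ converges almost surely to a deterministic law.

The Gaussian kernel factorizes over coordinates. Under a product law, the local covariance matrices are therefore diagonal, and their $l$th entries depend only on the $l$th coordinate. Hence the limit is $\nu_n^{\otimes d}$, where $\nu_n$ is the limit for $d=1$.

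Apply Theorem 3.1 with $d=1$ and $T=2T_\delta$. Compact support makes its condition on $\kappa$ independent of $J$. With positive probability, its conclusion holds for infinitely many $J$. Along a subsequence, the same $n\le T\kappa^2R$ is then $\delta$-resolved.

By the portmanteau theorem, $\nu_n$ gives mass at least $\mu_\pm-\delta$ to $[a_\pm-\delta,a_\pm+\delta]$, and mass at least $1-\delta$ to their union. A second application, to open cubes of radius $2\delta$, finishes the proof. ∎

*Proof of Proposition 3.6.* After a translation and a reflection, assume $a_\pm=\pm a$ and $J_+>J_-$. Seen from a point $t$, the kernel-weighted mean of the particles at $\pm a$ is

$$m(t)=a\tanh\!\Big(\frac{at}{\kappa^2}+\frac12\log\frac{J_+}{J_-}\Big).$$

On $[0,\infty)$ this function is increasing and concave, with $0<m<a$. So it has a fixed point $s\in(0,a)$ with $0<m'(s)<1$.

Give the extra particle index $0$ and position $t$ near $s$. It is the only particle with nonzero residual, so

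$$\operatorname{Cov}^{(i)}(x,r)=w_{i0}\,(t-\bar x_i)\,r(t),$$

where $\bar x_i$ is the local mean. Since $t-\bar x_0=(1-w_{00})(t-m(t))$, its update is the damped mean-shift step

$$t\mapsto t-\chi\,(t-m(t)),\qquad\chi=\frac{\operatorname{Cov}^{(0)}(r,r)}{\operatorname{Cov}^{(0)}(r,r)+RD_0}\in(0,1).$$

Thus $t=s$ gives a fixed point. The corresponding diagonal entry of the Jacobian is $1-\chi(1-m'(s))\in(0,1)$.

For a particle $i$ at $\pm a$ the residual vanishes. Its row of the Jacobian therefore contains only the diagonal entry $1-L_ir'(\pm a)$. The local mean of the ensemble is strictly increasing in the point from which it is seen, because its derivative is $\kappa^{-2}$ times the local variance. It equals $s$ at $s$. Since $r(s)<0$, it follows that $L_i$ has the sign of $\pm1$, as does $r'(\pm a)$.

The pairwise form of the covariance gives $|L_i|\le a\sup|r|/R$. For $R>a\sup|r|\,\sup|r'|$, the Jacobian is thus triangular with all eigenvalues in $(0,1)$. ∎
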